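# A SHORT PROOF OF THE CONVERGENCE OF ADAPTIVE CRITIC BASED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive critic design trains a co-state network and a control network in turn. For the discrete linear quadratic regulator with a stabilizing initial gain, Liu and Balakrishnan reduced this procedure, with each training cycle run to convergence, to Hewer's iteration and then quoted its convergence. In this paper we give a short, self-contained proof. It rests on one inequality, which bounds what any competing control with square-summable states can save in terms of the square of the last change in the critic. Under the usual detectability assumption, passing to the limit in this inequality gives optimality, and inserting the limiting control gives the quadratic rate. The rate bound holds from the first iteration, with an explicit constant that does not depend on the initial gain. Stability of the iterates and their convergence are proved without detectability.

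## 1 Introduction

The main result of Liu and Balakrishnan [1] concerns a linear plant with a quadratic cost. If training starts from a stabilizing linear control and the learning rate is suitable, then each training cycle converges, each new control is stabilizing, and the successive cycles converge to the optimal control at a locally quadratic rate. For the last two assertions, [1] relies on Hewer [2] and Kleinman [3]. Optimality and the rate need a detectability hypothesis that [1] does not state; Section 3.5 shows that both can fail without it.

The underlying iteration is the discrete form of Kleinman's method [4], and it has been analyzed many times. The textbook treatment [5, Ch. 13] proves monotone convergence through Lyapunov equations and treats the rate by a separate argument. Lee [6] and Krauth, Tu and Recht [7] start from the Riccati solution and obtain geometric rates by way of value iteration. Fazel et al. [8] obtain a geometric rate by summing a cost difference along the optimal trajectory. Proofs of the quadratic rate appear in [9] and, with explicit local constants, in [10].

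In this study, optimality and the quadratic rate follow from the same inequality, Eq. (16), whose derivation takes three lines. The separate perturbation analysis for the rate is therefore not needed. We also use no existence or uniqueness theorem for the Riccati equation, and no convergence theorem for value iteration or Newton's method. The policy improvement step and the monotone limit are classical [2], [4]. The closest relatives of Eq. (16) are identified in Section 3.5.

## 2 Background

### 2.1 The Optimal Control Problem

We write $|z|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|z|_M^2=z^TMz$. For symmetric matrices, $M\succeq N$ means that $M-N$ is positive semi-definite. The plant and the cost are

$$x_{k+1}=Ax_k+Bu_k, \tag{1}$$

$$I(x_0,u)=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=|x|_Q^2+|u|_R^2, \tag{2}$$

where $Q\succeq0$ and $R$ is symmetric positive definite. The cost of the feedback $u_k=Kx_k$ is written $I(x_0,K)$.

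A matrix $S$ is *stable* if its spectral radius is less than one. This is equivalent to $S^k\to0$, and also to $\sum_k\|S^k\|<\infty$. The pair $(A,Q)$ is *detectable* if $A-LQ$ is stable for some $L$. This includes the cases in which $Q$ is positive definite or $(A,Q^{1/2})$ is observable.

### 2.2 Two Facts on Stable Systems

First, if $S=A+BK$ is stable, then $I(x_0,K)=|x_0|_P^2$, where

$$P=\sum_{k=0}^\infty (S^T)^k(Q+K^TRK)S^k=Q+K^TRK+S^TPS. \tag{3}$$

We call $P\succeq0$ the *cost matrix* of $K$.

Second, let $\ell^2$ denote the square-summable sequences. Then

$$S\text{ stable},\quad (w_k)\in\ell^2,\quad x_{k+1}=Sx_k+w_k\quad\Longrightarrow\quad (x_k)\in\ell^2. \tag{4}$$

Indeed, $x_k=S^kx_0+\sum_{j<k}S^jw_{k-1-j}$, so the triangle inequality gives $\|x\|_{\ell^2}\le(|x_0|+\|w\|_{\ell^2})\sum_j\|S^j\|$.

### 2.3 The Training Procedure

The critic outputs the co-state $\lambda_k=g(x_k)$, and the action network outputs the control $u_k=f(x_k)$. As in [1], each network is assumed to represent its updates exactly.

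In a *critic cycle*, the control $u=Kx$ is frozen. With $S=A+BK$, the update is

$$g_{n+1}(x)=(Q+K^TRK)x+S^Tg_n(Sx). \tag{5}$$

In an *action cycle*, the critic $g$ is frozen. With learning rate $\alpha$, the update is

$$f_{n+1}(x)=(1-\alpha)f_n(x)-\alpha R^{-1}B^Tg\big(Ax+Bf_n(x)\big). \tag{6}$$

These are Eq. (10), for a linear control, and Eq. (31) of [1]. The choice $\alpha=1$ gives the unrelaxed update. Training starts from a gain $K_0$ and alternates the two cycles, running each to its limit. The index $n$ counts steps within a cycle, and $m$ counts pairs of cycles.

## 3 Analysis of Convergence

### 3.1 Convergence of the Critic Cycle

**Claim 1:** If $S=A+BK$ is stable and $g_0$ is bounded near the origin, then $g_n(x)\to Px$ for every $x$, where $P$ is the cost matrix of $K$.

**Proof:** By Eq. (3), the function $Px$ is a fixed point of Eq. (5). Subtracting it and iterating gives

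$$g_n(x)-Px=(S^T)^n\big[g_0(S^nx)-PS^nx\big]\to0.\qquad\blacksquare$$

### 3.2 Convergence of the Action Cycle

For $P\succeq0$, define

$$\mathcal K(P)=-(R+B^TPB)^{-1}B^TPA. \tag{7}$$

This is the unique solution $K$ of $RK+B^TP(A+BK)=0$.

**Claim 2:** Let $g(x)=Px$ with $P\succeq0$. If the matrix

$$M=(1-\alpha)\,\mathrm{Id}-\alpha R^{-1}B^TPB \tag{8}$$

is stable, then $f_n(x)\to\mathcal K(P)x$ for every $x$ and every $f_0$.

**Proof:** The function $\mathcal K(P)x$ is a fixed point of Eq. (6), so

$$f_n(x)-\mathcal K(P)x=M^n\big[f_0(x)-\mathcal K(P)x\big]\to0.\qquad\blacksquare$$

### 3.3 Discussion on the Learning Rate

The eigenvalues of $M$ are $1-\alpha(1+\mu)$, where $\mu\ge0$ runs over the eigenvalues of $R^{-1/2}B^TPBR^{-1/2}$. Hence $M$ is stable exactly when

$$0<\alpha<\frac{2}{1+\|R^{-1/2}B^TPBR^{-1/2}\|}. \tag{9}$$

The condition $\|M\|<1$ imposed in [1] therefore implies (9). If (9) holds for $P$, it also holds for every $P'$ with $P\succeq P'\succeq0$.

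### 3.4 Convergence of the Successive Cycles to the Optimal Control

Put $S_m=A+BK_m$. If $S_m$ is stable, Claims 1 and 2 show that the next two cycles produce the cost matrix $P_m$ of $K_m$ and then the gain $K_{m+1}=\mathcal K(P_m)$. These satisfy

$$|x|_{P_m}^2=U(x,K_mx)+|S_mx|_{P_m}^2\quad\text{for all }x, \tag{10}$$

$$RK_{m+1}+B^TP_mS_{m+1}=0. \tag{11}$$

**Theorem:** Let $A+BK_0$ be stable. Start each critic cycle from a function bounded near the origin, and use in each action cycle a learning rate satisfying (9) for the current critic.

**(a)** Every cycle converges, every $S_m$ is stable, and $P_0\succeq P_1\succeq\cdots\succeq0$. In particular, a learning rate that satisfies (9) for $P_0$ may be kept throughout.

**(b)** The limits $P_*=\lim P_m$ and $K_*=\lim K_m=\mathcal K(P_*)$ exist, and

$$P_*=Q+A^TP_*A-A^TP_*B(R+B^TP_*B)^{-1}B^TP_*A. \tag{12}$$

The number $|x_0|_{P_*}^2$ is the infimum of $I(x_0,u)$ over the controls whose state sequence is in $\ell^2$, and $I(x_0,K_*)\le|x_0|_{P_*}^2$.

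**(c)** If $(A,Q)$ is detectable, then $S_*=A+BK_*$ is stable, and the control

$$u_k=K_*x_k=-R^{-1}B^TP_*x_{k+1}$$

minimizes $I(x_0,u)$ over all control sequences.

**(d)** Whenever $S_*$ is stable, and so in particular under detectability,

$$\|P_{m+1}-P_*\|\le c\,\|P_m-P_{m+1}\|^2\le c\,\|P_m-P_*\|^2\qquad\text{for all }m\ge0, \tag{13}$$

where $c=\gamma\,\big\|\sum_{k\ge1}(S_*^T)^kS_*^k\big\|$ and $\gamma=\|BR^{-1}B^T\|$.

**Proof:** Suppose that $S_m$ is stable. For any $x$ and $u$, put

$$y=Ax+Bu,\qquad v=u-K_{m+1}x,\qquad\text{so that}\quad y=S_{m+1}x+Bv.$$

Expand $|u|_R^2+|y|_{P_m}^2$ in $v$. The linear term vanishes by Eq. (11). Dropping the term $|Bv|_{P_m}^2\ge0$ leaves

$$U(x,u)+|y|_{P_m}^2\ \ge\ U(x,K_{m+1}x)+|S_{m+1}x|_{P_m}^2+|v|_R^2. \tag{14}$$

*Part (a).* Take $u=K_mx$, so that the left side of (14) is $|x|_{P_m}^2$ by Eq. (10). Sum along $x_k=S_{m+1}^kx_0$, with $v_k=(K_m-K_{m+1})x_k$, to get

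$$|x_0|_{P_m}^2\ \ge\ I(x_0,K_{m+1})+\sum_{k\ge0}|v_k|_R^2. \tag{15}$$

Thus $(v_k)\in\ell^2$. Since $x_{k+1}=S_mx_k-Bv_k$, statement (4) gives $(x_k)\in\ell^2$ for every $x_0$. So $S_{m+1}$ is stable, and (15) gives $P_m\succeq P_{m+1}$. Induction on $m$ proves (a).

*The main inequality.* Let $D=P_m-P_{m+1}\succeq0$. Substitute $P_m=P_{m+1}+D$ in (14), and use Eq. (10) for the index $m+1$. For all $x$ and $u$,

$$\begin{aligned}
U(x,u)+|y|_{P_{m+1}}^2-|x|_{P_{m+1}}^2
&\ge |v|_R^2+|y-Bv|_D^2-|y|_D^2\\
&\ge |v|_R^2-2v^TB^TDy\\
&\ge -|B^TDy|_{R^{-1}}^2\ \ge\ -\gamma\|D\|^2|y|^2 .
\end{aligned}$$

The second line drops $|Bv|_D^2\ge0$, and the third minimizes over $v$. Now sum along any solution of Eq. (1) with $(x_k)\in\ell^2$. Since $x_k\to0$,

$$\boxed{\ |x_0|_{P_{m+1}}^2\ \le\ I(x_0,u)+\gamma\,\|P_m-P_{m+1}\|^2\sum_{k\ge1}|x_k|^2 .\ } \tag{16}$$

*Part (b).* Each sequence $|x|_{P_m}^2$ is nonincreasing and nonnegative. By polarization, $P_m$ converges to some $P_*\succeq0$, and then $K_m\to K_*=\mathcal K(P_*)$. Eqs. (10) and (11) pass to the limit. Together they give $P_*=Q+A^TP_*S_*$, which is Eq. (12). Summing the limit of Eq. (10) along $S_*^kx_0$, and letting $m\to\infty$ in (16), give the two inequalities

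$$I(x_0,K_*)\ \le\ |x_0|_{P_*}^2\ \le\ I(x_0,u)\qquad\text{for every }u\text{ with }(x_k)\in\ell^2. \tag{17}$$

The feedbacks $K_m$ are among these controls, and their costs tend to $|x_0|_{P_*}^2$. This proves (b).

*Part (c).* Let $A-LQ$ be stable. If a control has finite cost, then $(Qx_k)$ and $(u_k)$ are in $\ell^2$. Applying (4) to

$$x_{k+1}=(A-LQ)x_k+(LQx_k+Bu_k)$$

shows that $(x_k)\in\ell^2$. Hence (17) covers every control of finite cost, and $K_*$ is optimal. Since $K_*$ itself has finite cost from every $x_0$, the matrix $S_*$ is stable. The second formula for the control is the limit of Eq. (11).

*Part (d).* Insert the feedback $K_*$ in (16) and use $I(x_0,K_*)\le|x_0|_{P_*}^2$:

$$0\le x_0^T(P_{m+1}-P_*)x_0\le c\,\|P_m-P_{m+1}\|^2|x_0|^2 .$$

This is the first inequality in (13). The second holds because $0\preceq P_m-P_{m+1}\preceq P_m-P_*$. $\blacksquare$

By (b), the matrix $P_*$, and hence the constant $c$, does not depend on $K_0$. Subtracting the limit of Eq. (11) from Eq. (11) gives

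$$K_{m+1}-K_*=-(R+B^TP_mB)^{-1}B^T(P_m-P_*)S_*.$$

The inverse has norm at most $\|R^{-1}\|$. So in case (d) the pair $(P_m,K_{m+1})$, which describes both networks, also converges quadratically.

### 3.5 Discussion on the Hypotheses and on Earlier Proofs

*Detectability and the constant.* Take the scalar problem $A=a$, $B=R=1$, $Q=0$, with a stabilizing gain $K_0\ne0$. The zero control has cost zero, while training gives

$$S_{m+1}=\frac{a}{1+P_m},\qquad P_{m+1}=\frac{a^2P_m^2}{(1+P_m)^2-a^2}.$$

- For $a=2$, stability of $S_{m+1}$ forces $P_m>1$, and Eq. (12) gives $P_*=3$. The limiting control is not optimal among all controls.
- For $a=1$, we get $P_{m+1}=P_m/(2+P_m)$, and the convergence is only linear.
- For $0<|a|<1$, the problem is detectable, $P_*=0$, and $P_{m+1}/P_m^2\to a^2/(1-a^2)=c$.

Thus the hypotheses in (c) and (d) cannot simply be deleted, and the constant in (13) cannot in general be reduced.

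*The meaning of stability.* In [1], stability of the closed loop is written as $\|A+BK_m\|<1$. This condition at $m=0$ implies our hypothesis. As a conclusion for later $m$, it must be read as stability, because the bound need not persist in a fixed norm. For example, take $A=\mathrm{diag}(1/2,0)$, $B=(1,8)^T$, $Q=\mathrm{diag}(3/4,0)$, $R=1$ and $K_0=0$. Then $\|S_0\|=1/2$, $P_0=\mathrm{diag}(1,0)$ and $K_1=(-1/4,0)$, so $\|S_1\|>2$.

*What is borrowed.* Completing the square as in (14) and taking a monotone limit go back to [2], [4]. Reis [11] uses a continuous-time version of (15), together with the finite-cost form of detectability. Na and Lee [12] use monotonicity of the critic to fix the actor's step size from the initial critic.

Inequality (16) has two close relatives. One is the gradient domination argument of [8], which sums a one-step bound along the optimal trajectory. The other is the continuous-time identity by which the Riccati residual after a Newton step $D$ equals $-DBR^{-1}B^TD$; see, for example, [13]. We have not found (16) itself in the literature.

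*What is saved.* A standard route to the rate estimates the gain error from the critic error, and then the next critic error from the gain error. The second estimate requires a uniform bound for the Lyapunov equations of the changing closed loops. In [10], which also treats inexact critics, this takes four lemmas: gain perturbation, expansion about the optimum, a uniform stability margin, and a value gap. Those lemmas assume a positive definite $Q$ and the existence of the stabilizing Riccati solution, and they yield a local result.

None of these estimates enters the proof of the Theorem. The reason is that $|S_{m+1}x|_D^2=|y-Bv|_D^2$ is expanded about the *competitor's* next state $y$. The resulting error term contains neither the current gain nor the current closed loop. The inequality that proves optimality then proves the rate by a single substitution.

## 4 Conclusions

For a linear plant with a quadratic cost, a stabilizing initial gain and a learning rate satisfying (9), the two training cycles are stable linear recursions. Their alternation is governed by one completed square. Applied to the previous control, it gives stability and a nonincreasing cost. Applied to a competing control, it gives inequality (16). Under detectability, this inequality yields both the optimality of the limit and a quadratic error bound valid at every iteration.
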